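# Social learning with decision making policies that preserve the Blackwell order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which decision making policies guarantee that better private signals improve sequential social learning. Bayesian agents choose one of two hypotheses in turn, each seeing all earlier decisions and a private signal that is never conclusive. We require that, for every prior, more informative signals in Blackwell's sense produce a more informative sequence of decisions. Up to relabeling the decisions, this holds exactly when each agent either flips a coin or compares its log posterior odds with a random threshold whose density has a 1-Lipschitz logarithm. Under these policies, public announcements never reduce the informativeness of the record, and additional coin flippers never increase it. Among twice continuously differentiable policies, they are also the only ones for which better signals never make any agent less accurate. The mixture of probability matchers and irrational agents studied by Wang and Djurić belongs to this class, while no sharper logit policy does. With three or more hypotheses and finitely or countably many decisions, only constant policies preserve the Blackwell order.

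*Keywords:* social learning, random decision making, irrational agents, comparison of experiments, convex order

## 1. Introduction

A single Bayesian decision maker is never harmed by a more informative signal [1]. When agents learn from each other's decisions, information has a second effect. An agent who inherits a stronger social belief pays less attention to its own signal, so its decision tells its successors less. Improving the information of a society can therefore make its later members worse off. We determine which ways of making decisions rule this out.

The question matters whenever two systems are compared. In a network of sensors that broadcast one bit each, one would like to know that installing better sensors, or repairing faulty ones, cannot degrade the final inference.

For agents who choose the more probable hypothesis, several failures are known. Herding was identified in [2, 3], and it was noted in [3] that public information can harm some agents. Noise agents and general signals were treated in [4]. In [5], it was shown that reducing the noise in observed decisions can lower welfare.

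The closest work is that of Sato and Shimizu [6]. They ask which pairs of signal distributions are ranked by all agents in all decision problems. Unless the worse signal is uninformative, the better one must generate unbounded beliefs. It suffices that a mixture of full and no information lies between the two. They also prove that Blackwell's order ranks all payoffs when the signals are binary and the decision problem is binary and generic. For a single agent with a fixed rule, monotonicity in information amounts to convexity of the payoff in the posterior [7, 8]. Whitmeyer [7] uses this to classify distortions of Bayes' rule, and he too finds more rigidity with three states than with two. These single-agent results concern the payoff from a decision, whereas we must also control what the decision reveals.

Our starting point is the system of Wang and Djurić [9]. Its rational agents choose each hypothesis with its posterior probability, and its irrational agents flip a coin. In [9], this random policy is proposed as a way to obtain asymptotic learning from bounded signals, and simulations indicate that learning slows as the irrational share grows. Related learning results hold for agents with private tastes [10] and for logit choice [11]. In view of [5, 6], it is not evident that the simulated monotonicity is a general fact. We show that it is, at every finite time, and we identify the property of the policy that is responsible.

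Our contributions are the following. Throughout, signals are never conclusive, and the converses require monotonicity for every prior.

1. For two hypotheses and two decisions, we prove a comparison theorem for an explicit class of *moderate* policies. It covers all Blackwell-ordered signals, bounded or not, as well as public announcements and irrational agents (Theorem 1).
2. Up to relabeling, no other such policy preserves the Blackwell order (Theorem 2). Under any non-moderate $C^2$ policy, improving the signals of all agents can make one of them less accurate (Theorem 3).
3. For three or more hypotheses, a policy preserves the order on finite signals exactly when it discloses the whole belief with a fixed probability and otherwise emits recognizable noise (Theorem 4).

Section 2 sets up the model, and Section 3 describes the policies. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes.

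## 2. Problem formulation

Let $\theta\in\{0,1\}$ index the true hypothesis, with prior $p=\Pr(\theta=1)\in(0,1)$. Agent $A_n$ receives a signal $y_n$ in a standard Borel space, with density $\phi_\theta$. The signals are independent given $\theta$, and identically distributed unless stated otherwise. The two signal laws are mutually absolutely continuous, so all beliefs lie in $(0,1)$. A signal is *finite* if it takes finitely many values.

Agent $A_n$ sees the earlier decisions and announces $\alpha_n\in\{0,1\}$. The social and private beliefs are

$$\pi_n=\Pr(\theta=1\mid\alpha_{1:n}),\qquad \beta_n=\Pr(\theta=1\mid\alpha_{1:n-1},y_n),\qquad \pi_0=p.$$

A *policy* is a Borel function $g:(0,1)\to[0,1]$. Using independent randomness, the agent announces $1$ with probability $g(\beta_n)$. The agents know the policies and signal laws of their own system.

We write $y\succeq y'$ if $y'$ can be simulated from $y$ by a channel that does not depend on $\theta$. Let $\mu,\mu'$ be the laws of the two posteriors under a common prior. By Blackwell's theorem [1], whichever prior is used, $y\succeq y'$ holds if and only if

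$$\int f\,d\mu\ge\int f\,d\mu'\quad\text{for all bounded convex } f. \tag{1}$$

Since the means agree, it suffices to test $f(x)=(x-c)_+$ for $c\in(0,1)$ [12].

Every finitely supported law $\mu$ on $(0,1)$ is the posterior law of a finite signal, with prior $p$ equal to its mean. Indeed, take $\phi_1(x)=\mu\{x\}x/p$ and $\phi_0(x)=\mu\{x\}(1-x)/(1-p)$.

## 3. Decision making policies

### 3.1. Deterministic and random policies

The deterministic policy is $g(\beta)=\mathbf 1\{\beta>1/2\}$. The random policy of [9], also called probability matching, is $g(\beta)=\beta$. Suppose that each agent is independently irrational with probability $\xi$, and then announces $1$ with probability $\eta$. Because types are hidden, this replaces $g$ by $\xi\eta+(1-\xi)g$.

For any policy, define

$$h_c(\beta)=(\beta-c)g(\beta),\qquad c\in[0,1].$$

The probability of a correct decision, which we call accuracy, is

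$$\Pr(\alpha_n=\theta)=1-p+2\,\mathbb E h_{1/2}(\beta_n). \tag{2}$$

### 3.2. Moderate policies

We call $g$ *moderate* if $h_c$ is convex for every $c\in[0,1]$. Since $h_c=(1-c)h_0+ch_1$, it is enough that $h_0$ and $h_1$ are convex. Probability matching is moderate, and the deterministic policy is not. Mixing in irrational agents with $\xi<1$ neither creates nor destroys the property.

**Lemma 1.** *A policy is moderate if and only if*

$$g(\beta)=\xi\eta+(1-\xi)F\Big(\log\frac{\beta}{1-\beta}\Big), \tag{3}$$

*where $\xi,\eta\in[0,1]$ and $F$ is a distribution function with a positive density $\rho$ such that*

$$|\log\rho(t)-\log\rho(t')|\le|t-t'|\qquad\text{for all }t,t'\in\mathbb R. \tag{4}$$

*Proof:* If $g$ is moderate, then $g=h_0/\beta$ is locally Lipschitz and has a right-continuous right derivative $g'$. A policy of the form (3) has this regularity too. For such $g$, in the sense of distributions,

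$$(\beta^2g')'=\beta h_0'',\qquad \big((1-\beta)^2g'\big)'=-(1-\beta)h_1''.$$

Thus $g$ is moderate exactly when $\beta^2g'$ is nondecreasing and $(1-\beta)^2g'$ is nonincreasing.

Put $t=\log(\beta/(1-\beta))$ and $G(t)=g(\beta)$. The two functions become $e^tG'(t)$ and $e^{-t}G'(t)$, so the condition reads

$$e^{-r}G'(t)\le G'(t+r)\le e^rG'(t)\qquad(t\in\mathbb R,\ r>0). \tag{5}$$

Every policy satisfying (3) and (4) satisfies (5). Conversely, (5) forces $G'$ either to vanish identically or to be positive with a 1-Lipschitz logarithm. In the first case take $\xi=1$. In the second, take $1-\xi=G(\infty)-G(-\infty)$, $\xi\eta=G(-\infty)$ and $\rho=G'/(1-\xi)$. $\square$

In particular, a moderate policy is continuous, and it is either constant or strictly increasing.

## 4. Analysis

Let $\mu_\pi$ be the law of an agent's private belief when the social belief is $\pi$, and write $Bf(\pi)=\int f\,d\mu_\pi$. Let $\pi^+$ be the social belief after the agent's decision, and put

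$$T_c(\pi)=\mathbb E(\pi^+-c)_+,\qquad c\in(0,1).$$

**Lemma 2.** *If $f$ is bounded and convex, so is $Bf$. For every policy,*

$$T_c(\pi)=\big(Bh_c(\pi)\big)_++\big(\pi-c-Bh_c(\pi)\big)_+. \tag{6}$$

*If the policy is nondecreasing, then*

$$T_c(\pi)=\max\{0,\ \pi-c,\ Bh_c(\pi)\}. \tag{7}$$

*Proof:* With $s=\pi\phi_1(y)+(1-\pi)\phi_0(y)$, we have

$$Bf(\pi)=\int s\,f\big(\pi\phi_1(y)/s\big)\,dy.$$

The perspective $(a,s)\mapsto sf(a/s)$ of a convex function is convex, and here both of its arguments are affine in $\pi$. This proves the first claim.

The probability of decision $1$, multiplied by the corresponding value of $\pi^+-c$, is $\mathbb E[(\theta-c)\alpha]=Bh_c(\pi)$. For decision $0$ the product is $\pi-c-Bh_c(\pi)$. This gives (6), which equals the largest of the four numbers $0$, $\pi-c$, $Bh_c(\pi)$ and $\pi-c-Bh_c(\pi)$.

If $g$ is nondecreasing, then $h_c(\beta)\ge g(c)(\beta-c)$. The fourth number is then at most $(1-g(c))(\pi-c)\le(\pi-c)_+$ and can be dropped. $\square$

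### 4.1. Comparison of two systems

By (7), a moderate policy makes $T_c$ convex. This allows us to use the standard induction for comparing Markov chains whose transitions preserve a stochastic order [12].

In the next theorem, signal laws and policies may vary with $n$. We also allow *announcements*, which are random variables added to the public record before a decision. They may depend on $\theta$ and on the whole past, including earlier signals and types. We require only that each new private signal be independent of the existing record given $\theta$. Beliefs are then conditioned on the full record.

**Theorem 1.** *Consider two systems with the same prior. In the first, $A_n$ has signal $y_n$ and a moderate policy $g_n$, and announcements are allowed. In the second, there are no announcements, and $A_n$ has a signal $y_n'\preceq y_n$ and the policy $\zeta_n\eta_n+(1-\zeta_n)g_n$, where $\zeta_n,\eta_n\in[0,1]$. Then, for every $n$ and every bounded convex $f$,*

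$$\mathbb Ef(\pi_n)\ge\mathbb Ef(\pi_n'),\qquad \mathbb Ef(\beta_n)\ge\mathbb Ef(\beta_n'). \tag{8}$$

*In particular, the first record is at least as informative as the second at every time, and a decision made with $g_n$ is at least as accurate in the first system.*

*Proof:* The first inequality holds at time $0$. Assume it at time $n-1$. Let $\tilde\pi$ be the social belief in the first system after the announcements preceding $A_n$. Its conditional mean given the earlier record is $\pi_{n-1}$. By Jensen's inequality and the induction hypothesis,

$$\mathbb Ef(\tilde\pi)\ge\mathbb Ef(\pi'_{n-1})\quad\text{for all bounded convex }f. \tag{9}$$

Form $h_c$ from $g_n$, and let $B,T_c$ and $B',T_c'$ refer to $A_n$ in the two systems. Both policies are nondecreasing. By Lemma 2, $T_c$ is convex, and

$$T_c'(\pi)=\max\{0,\ \pi-c,\ \zeta_n\eta_n(\pi-c)+(1-\zeta_n)B'h_c(\pi)\}.$$

Since $h_c$ is convex, (1) gives $B'h_c\le Bh_c$. The last entry is therefore at most a convex combination of the three entries in (7). Hence $T_c'\le T_c$, and by (9),

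$$\mathbb E(\pi_n-c)_+=\mathbb ET_c(\tilde\pi)\ge\mathbb ET_c(\pi'_{n-1})\ge\mathbb ET_c'(\pi'_{n-1})=\mathbb E(\pi_n'-c)_+.$$

This completes the induction. In the same way,

$$\mathbb Ef(\beta_n)=\mathbb E\,Bf(\tilde\pi)\ge\mathbb E\,Bf(\pi'_{n-1})\ge\mathbb E\,B'f(\pi'_{n-1})=\mathbb Ef(\beta_n').$$

The last assertions follow from (1) and (2). $\square$

**Corollary 1.** *In the system of [9] with the random policy and fixed $\eta$, both $\mathbb E(\pi_n\mid\theta=1)$ and the accuracy of a rational $A_n$ are nonincreasing in $\xi$ and nondecreasing in the Blackwell order of the signal. This holds for every $n$.*

*Proof:* Raising $\xi$ to $\xi'$ corresponds to $\eta_n=\eta$ and $(1-\zeta_n)(1-\xi)=1-\xi'$. The two quantities equal $\mathbb E\pi_n^2/p$ and $\mathbb E[\beta_n^2+(1-\beta_n)^2]$, so (8) applies. $\square$

### 4.2. Necessity

The converse needs no continuity assumption.

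**Theorem 2.** *For a policy $g$ used by all agents, the following are equivalent.*

*(a) Either $g$ or $1-g$ is moderate.*

*(b) For every prior and every $n$, signals $y\succeq y'$ give $\alpha_{1:n}\succeq\alpha'_{1:n}$.*

*(c) Statement (b) holds for $n=1$ and finite signals.*

*If $g$ is nondecreasing, these are also equivalent to:*

*(d) For every prior and finite signal, a finite announcement followed by the first decision is at least as informative as the first decision made without it.*

*Proof:* Replacing $g$ by $1-g$ only relabels the decisions. Hence (a) implies (b) and (d) by Theorem 1. Clearly (b) implies (c).

*(c) implies (a).* Constants are moderate. Otherwise, after relabeling, there are $x<z$ with $g(x)<g(z)$. Fix $c\in(x,z)$, and let $\mu$ be the law on $\{x,z\}$ with mean $c$. Then

$$\int h_c\,d\mu=\mu\{z\}(z-c)\big(g(z)-g(x)\big)>0.$$

Let $\nu$ be any two-point law on $(0,1)$, with mean $b$. The laws $(1-\varepsilon)\mu+\varepsilon\nu$ and $(1-\varepsilon)\mu+\varepsilon\delta_b$ have the same mean and satisfy (1). For small $\varepsilon>0$ and for both laws, the first argument of $(\cdot)_+$ in (6) is positive and the second is negative. Thus (c) gives $\int h_c\,d\nu\ge h_c(b)$, so $h_c$ is convex.

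For $\beta\ne c$, the number $g(\beta)$ is the slope of the chord of $h_c$ between $c$ and $\beta$. Hence $g$ is nondecreasing on $(0,1)\setminus\{c\}$. It follows that $g(x')<g(z')$ whenever $x'\le x$ and $z'\ge z$. Repeating the argument with these pairs shows that $h_c$ is convex for every $c\in(0,1)$. The cases $c=0,1$ follow by taking limits.

*(d) implies (a) for nondecreasing $g$.* We may assume $g(0+)<g(1-)$. An announcement can split any prior into any two beliefs with that mean. So (d) implies that $T_c$ is convex for every finite signal and every $c\in(0,1)$.

Fix $c$. Take a signal with three values, whose likelihood pairs $(\phi_1,\phi_0)$ are

$$(a_1,a_0),\qquad\big((1-a_1)(1-\gamma),\,(1-a_0)\gamma\big),\qquad\big((1-a_1)\gamma,\,(1-a_0)(1-\gamma)\big).$$

As $\gamma\to0$, the function $Bh_c$ converges pointwise to $L+Q$, where

$$L(\pi)=\pi(1-a_1)(1-c)g(1-)-(1-\pi)(1-a_0)c\,g(0+),$$

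$$Q(\pi)=s(\pi)\,h_c\big(\pi a_1/s(\pi)\big),\qquad s(\pi)=\pi a_1+(1-\pi)a_0.$$

By (7), $\max\{0,\pi-c,L+Q\}$ is convex.

Fix the ratio $a_1/a_0$ and take both numbers small. Then $|Q|\le\max(a_0,a_1)$, while $L(c)$ is close to $c(1-c)(g(1-)-g(0+))>0$. So the maximum equals $L+Q$ near $c$. Since $L$ is affine, $Q$ is convex near $c$.

With $\tilde s(\beta)=\beta/a_1+(1-\beta)/a_0$, we have

$$h_c(\beta)=\tilde s(\beta)\,Q\Big(\frac{\beta/a_1}{\tilde s(\beta)}\Big).$$

This is again a perspective, so $h_c$ is convex near $ca_1/s(c)$. That point ranges over $(0,1)$ as $a_1/a_0$ varies. Hence $h_c$ is convex for every $c\in(0,1)$, and $g$ is moderate. $\square$

### 4.3. Probability of a correct decision

A failure of the Blackwell order might matter only to an outside observer with an unusual loss function. We now show that, for smooth policies, it harms the agents themselves. The idea is to make informative signals rare, so that a late agent gains much more from the record than from its own signal.

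**Lemma 3.** *Let $g$ be a nondecreasing $C^1$ policy, and let $f$ be bounded and $C^2$ on $(0,1)$. Suppose that $g'(c)>0$, $f''(c)>0$, and $h_c$ is not convex. Then, for the prior $c$, there are finite signals $y\succeq y'$ and an index $n$ with $\mathbb Ef(\beta_n)<\mathbb Ef(\beta_n')$.*

*Proof:* Choose a two-point law $\nu$, with mean $b$, such that $\int h_c\,d\nu<h_c(b)$. Choose $w,d\in(0,1)$ with $wb+(1-w)d=c$, and put

$$\mu=w\nu+(1-w)\delta_d,\qquad\mu'=w\delta_b+(1-w)\delta_d.$$

These laws have mean $c$ and satisfy (1). Also $\int h_c\,d\mu=\int(\beta-c)(g(\beta)-g(c))\,d\mu$, and this integrand is positive for $\beta\neq c$. Therefore

$$0<\int h_c\,d\mu<\int h_c\,d\mu'. \tag{10}$$

Take finite signals with these posterior laws at the prior $c$. Dilute each by replacing it with a blank symbol with probability $1-\varepsilon$, independently of everything else. The diluted signals remain ordered.

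Fix $K>0$ and let $N=\lfloor K/\varepsilon\rfloor$. Note that $0<g(c)<1$, because $g'(c)>0$. We claim that, in the first system,

$$\lim_{\varepsilon\to0}\frac{\mathbb Ef(\beta_{N+1})-f(c)}{\varepsilon}=\int f\,d\mu-f(c)+\frac{Kf''(c)}{2g(c)(1-g(c))}\Big(\int h_c\,d\mu\Big)^2. \tag{11}$$

The same argument gives this formula with $\mu'$ in the second system. By (10), the second limit is the larger one when $K$ is large, which proves the lemma.

To prove (11), let $\mu_\pi$ and $B$ refer to the undiluted signal, and put

$$u(\pi)=\int(\beta-\pi)g(\beta)\,d\mu_\pi,\qquad r(\pi)=(1-\varepsilon)g(\pi)+\varepsilon Bg(\pi).$$

The social belief moves from $\pi$ to

$$\pi+\frac{\varepsilon u}{r}\ \text{ with probability }r,\qquad \pi-\frac{\varepsilon u}{1-r}\ \text{ with probability }1-r. \tag{12}$$

Choose $\gamma>0$ such that $J=[c-2\gamma,c+2\gamma]\subset(0,1)$ and $0<g<1$ on $J$. From points of $J$, the steps have size at most $C\varepsilon$, with $C$ independent of small $\varepsilon$. Their conditional variance, divided by $\varepsilon^2$, converges uniformly on $J$ to the continuous function $v=u^2/(g(1-g))$.

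Let $\tau$ be the first $k$ with $|\pi_k-c|\ge\gamma$, and let $M=\pi_{N\wedge\tau}$. Then $\mathbb EM=c$, and $M\in J$ for small $\varepsilon$. The Azuma–Hoeffding inequality gives

$$\Pr(\tau\le N)\le2\exp\Big(-\frac{\gamma^2}{2KC^2\varepsilon}\Big)=o(\varepsilon). \tag{13}$$

Summing the conditional variances shows that all limit points of $\mathbb E(M-c)^2/\varepsilon$ lie between $K\min_Jv$ and $K\max_Jv$. By Taylor's theorem, $\mathbb Ef(M)-f(c)$ lies between $\frac12\min_Jf''$ and $\frac12\max_Jf''$ times $\mathbb E(M-c)^2$. By (13), $\mathbb Ef(\pi_N)=\mathbb Ef(M)+o(\varepsilon)$. Letting $\varepsilon\to0$ and then $\gamma\to0$ yields

$$\frac{\mathbb Ef(\pi_N)-f(c)}{\varepsilon}\to\tfrac12Kf''(c)v(c).$$

Finally,

$$\mathbb Ef(\beta_{N+1})=\mathbb Ef(\pi_N)+\varepsilon\,\mathbb E\big[(Bf-f)(\pi_N)\big].$$

The function $Bf-f$ is bounded and continuous, and $\pi_N\to c$ in probability by (13). This proves (11). $\square$

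**Theorem 3.** *Let all agents use a $C^2$ policy $g$. The inequality $\Pr(\alpha_n=\theta)\ge\Pr(\alpha_n'=\theta)$ holds for every prior, every $n$ and all signals $y\succeq y'$ if and only if $g$ is moderate. Finite signals suffice for the necessity.*

*Proof:* Sufficiency is part of Theorem 1. For necessity, assume that $g$ is not constant and write $h=h_{1/2}$. By (2), the case $n=1$ shows that $h$ is convex. Its chord slopes from $1/2$ show that $g$ is nondecreasing. Since $g$ is not constant, $h$ is not affine, and the open set $U=\{h''>0\}$ is nonempty. We will use

$$h_c''(\beta)=2g'(\beta)+(\beta-c)g''(\beta). \tag{14}$$

Let $c\in U$. If $g'(c)=0$, then $c$ minimizes $g'$, so $g''(c)=0$ and $h''(c)=0$, a contradiction. Thus $g'(c)>0$. Lemma 3 with $f=h$, together with (2), now shows that $h_c$ is convex for every $c\in U$. It remains to prove that $U=(0,1)$.

Fix $c\in U$. The function $(\beta-c)^2g'(\beta)$ has derivative $(\beta-c)h_c''(\beta)$, so it does not decrease as $\beta$ moves away from $c$. It is positive on a punctured neighborhood of $c$. Hence $g'>0$ everywhere. In particular $h''(1/2)=2g'(1/2)>0$, so $U$ contains a neighborhood of $1/2$.

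Now fix $\beta$ and regard (14) as an affine function of $c$. It is nonnegative in a neighborhood of $c=1/2$. It is not identically zero, since it is positive at $c=\beta$. It is therefore positive at $c=1/2$, which means that $\beta\in U$. $\square$

### 4.4. More than two hypotheses

Suppose now that there are $m\ge3$ hypotheses. Priors and beliefs lie in the open simplex $\Delta$, and signals are finite with positive likelihoods. Criterion (1) remains valid with convex functions that are continuous on the closed simplex [1]. As before, every finitely supported law on $\Delta$ is a posterior law.

We allow decisions in any standard Borel space $\mathcal A$. A policy assigns a probability measure $g(x)$ on $\mathcal A$ to each $x\in\Delta$, with no regularity assumed.

**Theorem 4.** *For $m\ge3$ and finite signals with positive likelihoods, the following are equivalent.*

*(a) For every prior in $\Delta$, signals $y\succeq y'$ give $\alpha_1\succeq\alpha_1'$.*

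*(b) The same holds for $\alpha_{1:n}$ and every $n$.*

*(c) There is a decomposition $g(x)=\kappa+\lambda_x$ in which the nonnegative measures $\kappa$ and $\lambda_x$, $x\in\Delta$, are pairwise mutually singular.*

*If $\mathcal A$ is finite or countable, only constant policies satisfy these conditions.*

*Proof:* *(a) implies (c).* Let $\mu$ be the law of $\beta_1$, and let $\ell$ be affine. Since $\ell(\pi_1)=\mathbb E[\ell(\beta_1)\mid\alpha_1]$,

$$\mathbb E|\ell(\pi_1)|=\Big\|\sum_x\mu\{x\}\,\ell(x)\,g(x)\Big\|, \tag{15}$$

where $\|\cdot\|$ is the total variation norm. By (a), this quantity cannot decrease when part of $\mu$ is spread out with its mean preserved.

Take noncollinear $x,z,w\in\Delta$ and a number $t>0$. Choose $\gamma>0$ so small that $z^*=x+\gamma(x-z)\in\Delta$. The points $x,z^*,w$ are noncollinear, so there is an affine $\ell$ with

$$\ell(x)=1,\qquad\ell(z^*)=0,\qquad\ell(w)=-t.$$

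Since $x=(\gamma z+z^*)/(1+\gamma)$, we have $\ell(z)=(1+\gamma)/\gamma$.

Start from $\mu=(\delta_x+\delta_w)/2$, and spread half of the mass at $x$ onto $z$ and $z^*$. With $X=g(x)-tg(w)$ and $Z=g(z)-tg(w)$, the monotonicity of (15) gives

$$\|X\|\le\tfrac12\|X+Z\|.$$

Exchanging $x$ and $z$ gives the same bound for $\|Z\|$. Hence $\|X\|+\|Z\|=\|X+Z\|$.

Let $g_x,g_z,g_w$ be the densities of the three measures with respect to their sum. Equality in the triangle inequality implies that, almost everywhere,

$$(g_x-tg_w)(g_z-tg_w)\ge0\quad\text{for all rational }t>0.$$

Thus $g_x=g_z$ almost everywhere on $\{g_w>0\}$. The same holds for every permutation of the three points. So, almost everywhere, either the three densities are equal or at most one of them is positive.

It follows that the measure $g(x)\wedge g(z)$, whose density is $\min(g_x,g_z)$, is the same for all three sides of any nondegenerate triangle. Any two pairs of distinct points are linked by a chain of such triangles, using one extra point in general position. Hence this measure is a single $\kappa$, independent of the pair. The description of the densities also shows that $\kappa$, $g(x)-\kappa$ and $g(z)-\kappa$ are mutually singular for $x\ne z$. This is (c).

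*(c) implies (b).* Put $\xi=\kappa(\mathcal A)$. Given the record, $\beta_n$ takes finitely many values, and the corresponding measures $\lambda_x$ and $\kappa$ are carried by disjoint sets. The decision therefore reveals $\beta_n$ with probability $1-\xi$ and otherwise reveals nothing. Thus

$$\mathbb E[f(\pi_n)\mid\alpha_{1:n-1}]=\big(\xi f+(1-\xi)Bf\big)(\pi_{n-1}).$$

For convex $f$, the function on the right is convex by the perspective argument of Lemma 2. It is monotone in the signal by (1). The induction of Theorem 1 gives (b), which contains (a).

Finally, a countable set cannot carry uncountably many nonzero, pairwise singular measures. For countable $\mathcal A$ we must therefore have $\xi=1$. $\square$

In particular, probability matching preserves the Blackwell order for two hypotheses and for no larger number.

## 5. Examples

**Deterministic policy.** Let $p=1/2$, and let $y$ take four values, with

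$$\phi_1=\tfrac1{20}(3,1,8,8),\qquad\phi_0=\tfrac1{20}(9,3,7,1).$$

Merging the two middle values gives a signal $y'\preceq y$, with likelihoods $\frac1{20}(3,9,8)$ and $\frac1{20}(9,10,1)$. With $y$, the first agent announces $1$ with probabilities $16/20$ and $8/20$ under the two hypotheses. With $y'$, these probabilities are $8/20$ and $1/20$.

The error probability of $A_2$ is $\frac12\sum_{\alpha_1,y_2}\min_\theta\Pr(\alpha_1,y_2\mid\theta)$. It equals $(128+60)/800=188/800$ with the better signal, and $(20+163)/800=183/800$ with the worse one. Corollary 1 excludes such a reversal under the random policy.

**Logit and probit policies.** The logit policy with precision $\lambda>0$ is

$$g(\beta)=\frac{\beta^\lambda}{\beta^\lambda+(1-\beta)^\lambda}.$$

It equals the random policy at $\lambda=1$ and approaches the deterministic one, apart from ties, as $\lambda\to\infty$. Here $(\log\rho)'(t)=-\lambda\tanh(\lambda t/2)$, so the policy is moderate exactly when $\lambda\le1$. By Theorem 3, for every $\lambda>1$ and every irrational share $\xi<1$, there is a prior at which better signals make some agent less accurate. The same failure occurs for Gaussian thresholds of any positive variance, since they violate (4).

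**Agents with private costs.** The randomness may also come from optimizing agents, as in [10]. Let $A_n$ earn $(\theta-C_n)\alpha_n$. The private costs $C_n\in(0,1)$ are independent of each other and of everything else, and have a distribution function $g$ with a continuous positive density. The agent announces $1$ when $\beta_n>C_n$, so its policy is $g$. Its expected payoff is $\mathbb EW(\beta_n)$, where $W(\beta)=\int_0^\beta g$ and $W''=g'>0$.

Apply Theorem 1 and Lemma 3 with $f=W$. Better signals weakly benefit every agent, at every prior, if and only if the density of $\log(C_n/(1-C_n))$ satisfies (4). Uniform costs give probability matching.

**The least costly moderate policy.** Randomization costs accuracy at a given belief. We measure this by the worst ratio to the Bayes error,

$$R(g)=\sup_{0<\beta<1}\frac{\beta(1-g(\beta))+(1-\beta)g(\beta)}{\min(\beta,1-\beta)}.$$

Probability matching has $R=2$, the factor familiar from nearest neighbor classification [13].

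**Proposition 1.** *Every moderate policy has $R(g)\ge3/2$. Equality holds exactly for the Laplace policy*

$$g^*(\beta)=\begin{cases}\dfrac{\beta}{2(1-\beta)},&\beta\le1/2,\\[2mm]1-\dfrac{1-\beta}{2\beta},&\beta\ge1/2.\end{cases}$$

*Proof:* We use the notation of Lemma 1. By (5), $G'(t\pm r)\ge e^{-r}G'(t)$. Integrating over $r>0$ gives $G'\le G$ and $G'\le1-G$. Thus $e^{-t}G(t)$ is nonincreasing and $e^t(1-G(t))$ is nondecreasing.

For $t\le0$, the ratio defining $R$ is $1+(1-e^t)e^{-t}G(t)$. Its supremum is $1+\lim_{t\to-\infty}e^{-t}G(t)\ge1+G(0)$, with equality exactly when $G(t)=G(0)e^t$ for $t\le0$. Symmetrically, the supremum over $t\ge0$ is at least $2-G(0)$, with equality exactly when $1-G(t)=(1-G(0))e^{-t}$ for $t\ge0$.

Hence $R\ge3/2$, and equality holds exactly when $G(0)=1/2$ and both identities hold. This describes $g^*$, which is moderate because its threshold density is $\rho(t)=e^{-|t|}/2$. $\square$

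## 6. Conclusions

For two hypotheses and two decisions, we characterized the policies under which better nonconclusive signals produce a more informative record at every prior. Up to relabeling, they are mixtures of coin flips and random thresholds satisfying (4). The system of [9] is of this kind, which proves its monotonicity in the irrational share at every time. The Laplace policy keeps the same guarantees and lowers the worst ratio to the Bayes error from $2$ to the optimal $3/2$. With three or more hypotheses, no informative policy with countably many decisions preserves the order.

Three cases are not settled here: the converses at a single fixed prior, the accuracy converse for policies that are not $C^2$, and two hypotheses with more than two decisions.
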